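\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\newcommand{\ty}{\tilde{\boldsymbol{y}}}
\newcommand{\mb}{{\bar m}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\ECn}{E_n(\Cn)}
\newcommand{\Etrc}{E_{\rm trc}(R,Q)}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\stackrel{({\rm p})}{\longrightarrow}}

\begin{document}

\title{Concentration of the Error Exponent of Random Codes by Bounded Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
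\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Truong, Cocco, Font-Segura and Guill\'en i F\`abregas. Over a discrete memoryless channel whose zero-error capacity is zero, the error exponent of a random code with independent i.i.d.\ or constant-composition codewords converges in probability to the typical error exponent. The proof rests on one deterministic fact: editing every codeword in a bounded number of positions changes the error probability by at most a polynomial factor, however many codewords there are. McDiarmid's inequality then gives the result for all rates and both ensembles, without computing any exponent. A separate argument confirms that the limit defining the typical error exponent exists under the same assumptions.
\end{abstract}

\section{Introduction}

The classical analysis of random codes over a discrete memoryless channel (DMC), due to Shannon~\cite{Shannon}, Fano~\cite{Fano} and Gallager~\cite{Gallager}, averages the error probability over an ensemble. At low rates this average is driven by a small fraction of poor codes. Averaging the logarithm of the error probability instead leads to the typical random coding (TRC) exponent. The name is justified only if most codes really have an exponent close to this value.

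Barg and Forney~\cite{BF} examined this question for the binary symmetric channel (BSC). For constant-composition codes over a DMC, Nazari \emph{et al.}~\cite{Nazari} confined the exponent of almost every code between two bounds, and Merhav~\cite{Merhav} found the exact TRC exponent. Tamir \emph{et al.}~\cite{Tamir} obtained concentration for this ensemble by combining Merhav's analysis with large-deviations estimates for type class enumerators. Later work includes lower bounds for general ensembles~\cite{Cocco} and concentration for random Gilbert--Varshamov codes~\cite{RGV}. Truong \emph{et al.}~\cite[Th.~1]{TCFG}, \cite{TCFGj} established convergence in probability to the TRC exponent for both the i.i.d.\ and the constant-composition ensembles, at all rates below capacity. The proof in~\cite{TCFG} has two rate regimes. One is treated with L\'evy's continuity theorem. The other requires enumerating pairs of codewords, evaluating the exponent of the union bound, and returning to the error probability through de Caen's inequality.

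These proofs all obtain concentration by locating the exponent. Our starting point is that there is no need to locate it. Although a random code has exponentially many codewords, it can be generated in $n$ independent steps, where $n$ is the blocklength, so that each step influences at most three symbols of each codeword. We show that such a step has little influence on the exponent. The results in Sec.~\ref{sec:dmc} hold for DMCs with zero-error capacity equal to zero, as assumed in~\cite{TCFG}, and for both ensembles with independent codewords.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the deviation of the error exponent from its mean, uniformly in the number of codewords. Since the TRC exponent is defined as the limit of this mean, \cite[Th.~1]{TCFG} follows.
\item Theorem~\ref{thm:limit} is a supplement. It shows that the limit in this definition exists, so that its existence need not be assumed or quoted.
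\end{itemize}

The only outside result needed for Theorem~\ref{thm:main} is McDiarmid's inequality~\cite{McD}. Martingale bounds of this kind are well known for random permutations~\cite{Maurey} and for sparse-graph codes~\cite{RU}. What we add is the stability estimate in Lemma~\ref{lem:edit}, which makes them applicable to the logarithm of the error probability. The theorems are proved in Sec.~\ref{sec:proof} and the lemmas in the Appendix. The whole proof of Theorem~\ref{thm:main} consists of Sec.~\ref{sub:p1} and the short Appendices~\ref{ap:two} and~\ref{ap:edit}.

\section{Preliminaries}
\label{sec:prelim}

Let $W$ be a DMC with finite alphabets $\calX$ and $\calY$, and write $W^n(\by|\bx)=\prod_{i=1}^nW(y_i|x_i)$. A code is a list $c=(\bx_1,\dots,\bx_M)$ of $M\geq2$ words in $\calX^n$, not necessarily distinct. Under maximum-likelihood decoding, with equiprobable messages and ties counted as errors, its error probability and error exponent are
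\begin{align}
\Pe(c)&=\frac1M\sum_{m=1}^M\sum_{\by\in\calY^n}W^n(\by|\bx_m)\,
\mathbf 1\Big\{\max_{\mb\neq m}W^n(\by|\bx_\mb)\geq W^n(\by|\bx_m)\Big\},\label{eq:pe}\\
E_n(c)&=-\frac1n\log\Pe(c).
\end{align}
Logarithms are natural. As in \cite[Sec.~II and Eq.~(56)]{TCFG}, channels with positive zero-error capacity are excluded. Equivalently, any two inputs $x,x'$ share a possible output $\phi(x,x')$. If $w$ denotes the smallest positive entry of $W$, this reads
\begin{equation}
W(\phi(x,x')|x)\geq w\quad\text{and}\quad W(\phi(x,x')|x')\geq w\qquad\text{for all }x,x'\in\calX.
\label{eq:conf}
\end{equation}
Any two codewords then share a possible output sequence, so $0\leq E_n(c)<\infty$ for every code.

Fix a distribution $Q$ on $\calX$. The random code $\Cn=(\bX_1,\dots,\bX_M)$ has $M=M_n\geq2$ independent codewords, and its rate $R$ is the limit of $R_n=\frac1n\log M_n$. In the \emph{i.i.d.\ ensemble}, all symbols are independent with law $Q$. In the \emph{constant-composition ensemble}, each codeword is uniform over the words of type $Q_n$, where $\max_x|Q_n(x)-Q(x)|=O(1/n)$. For either ensemble, the TRC exponent is defined in \cite[Eq.~(9)]{TCFG} by
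\begin{equation}
\Etrc=\lim_{n\to\infty}\EE[\ECn].
\label{eq:trc}
\end{equation}
Convergence in probability is denoted by $\pto$.

\section{Discrete Memoryless Channels}
\label{sec:dmc}

Our main result is a finite-length concentration bound in which neither the rate nor the input distribution appears.

\begin{theorem}
\label{thm:main}
Let $W$ satisfy~\eqref{eq:conf}, let $\Cn$ be drawn from either ensemble of Sec.~\ref{sec:prelim}, and put $L_n=\log2+6\log(n|\calY|/w)$. For all $n\geq1$, $M_n\geq2$ and $\eps>0$,
\begin{equation}
\PP\Big[\big|\ECn-\EE[\ECn]\big|\geq\eps\Big]\leq2\exp\Big(-\frac{2n\eps^2}{L_n^2}\Big).
\label{eq:tail}
\end{equation}
Consequently, with $\Etrc$ the limit in~\eqref{eq:trc}, at every rate $0\leq R<\infty$,
\begin{equation}
\ECn\pto\Etrc.
\label{eq:conv}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Sec.~\ref{sub:p1}.
\end{IEEEproof}

For rates below capacity, \eqref{eq:conv} is \cite[Th.~1]{TCFG}. The bound~\eqref{eq:tail} also shows that the fluctuations about the mean are of order at most $(\log n)/\sqrt n$. It is not meant to compete with the large-deviations bounds of~\cite{Tamir}, which are stronger for fixed $\eps$.

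Definition~\eqref{eq:trc} presupposes that the means converge. The next result confirms that they do. Let
\begin{equation}
\calS=\{(x,x',y):Q(x)Q(x')W(y|x)W(y|x')>0\}.
\end{equation}
Let $\calP$ be the set of distributions $P=P_{XX'Y}$ on $\calS$, restricted by $P_X=P_{X'}=Q$ in the constant-composition case. For any distribution $P$ on $\calS$, define
\begin{align}
r(P)&=\max\big\{D(P_X\|Q),\,D(P_{X'}\|Q),\,\tfrac12D(P_{XX'}\|Q\times Q)\big\},\\
\ell(P)&=\max\big\{-\EE_P[\log W(Y|X)],\,-\EE_P[\log W(Y|X')]\big\},\\
J(P,R)&=\ell(P)+\max\big\{D(P_X\|Q)-H_P(Y|X),\ D(P_{XX'}\|Q\times Q)-H_P(Y|XX')-R\big\}.
\end{align}

\begin{theorem}
\label{thm:limit}
Let $W$ satisfy~\eqref{eq:conf}. For either ensemble of Sec.~\ref{sec:prelim} and every $0\leq R<\infty$, the limit in~\eqref{eq:trc} exists and equals
\begin{equation}
E^*=\min\{J(P,R):P\in\calP,\ r(P)\leq R\}.
\label{eq:formula}
\end{equation}
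\end{theorem}
\begin{IEEEproof}
Sec.~\ref{sub:p2}.
\end{IEEEproof}

For constant-composition codes, \eqref{eq:formula} is a variant of the lower bound in \cite[Th.~1]{Nazari}, and an exact expression is already given in~\cite{Merhav}. The proof here is short because, once~\eqref{eq:tail} is known, a lower bound on $\Pe(\Cn)$ is only needed with probability $n^{-O(1)}$.

We end the section with a comment on each of the two hypotheses. Neither comment is used in the proofs.

First, we take the codewords to be independent, as in the abstract of the journal version~\cite{TCFGj}. The preprint~\cite{TCFG} calls them pairwise independent, but that property alone does not imply~\eqref{eq:conv}. Consider a BSC with Bhattacharyya distance $0<d<\infty$ and uniform $Q$. Let a fair coin choose between the i.i.d.\ ensemble and a uniformly random coset of a random linear code. The codewords are then uniform and pairwise independent. By~\cite{BF}, the relative minimum distance tends to $\delta_{\rm GV}(2R)$ in the first case and to $\delta_{\rm GV}(R)$ in the second, where $\delta_{\rm GV}$ is the Gilbert--Varshamov distance. A code with relative minimum distance $\delta$ has an exponent within $R+o(1)$ of $d\delta$, by the union bound on one side and a closest pair on the other. Since $\delta_{\rm GV}(R)-\delta_{\rm GV}(2R)$ is of order $\sqrt R$, the exponent does not concentrate for small $R>0$.

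Second, condition~\eqref{eq:conf} cannot simply be dropped. Take the noiseless binary channel, uniform $Q$ and $\frac12\log2<R<\log2$. The codewords are distinct with positive probability, so $\Etrc=\infty$. Yet with probability tending to one some codeword is repeated, and then $\ECn\leq R_n$. The part of the proof in~\cite{TCFG} that does not use~\eqref{eq:conf} is the case in which $e_n=-\frac1n\log\EE[\Pe(\Cn)]$ tends to $\Etrc<\infty$. This case is immediate for any channel. Markov's inequality gives $\PP[\ECn\leq e_n-t]\leq e^{-nt}$ for $t>0$, and hence $\EE|\ECn-e_n|\leq\EE[\ECn]-e_n+2/n\to0$.

\section{Proofs of Theorems}
\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sub:p1}

We first recall the bounded differences inequality.

\begin{lemma}[McDiarmid~\cite{McD}]
\label{lem:mcd}
Let $Z_1,\dots,Z_n$ be independent random variables with values in finite sets. Let $f$ be a real function whose value changes by at most $b$ when any one of its $n$ arguments is changed. Then $F=f(Z_1,\dots,Z_n)$ satisfies $\PP[|F-\EE[F]|\geq\eps]\leq2\exp(-2\eps^2/(nb^2))$ for all $\eps>0$.
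\end{lemma}

A small change in the likelihoods can switch off the indicator in~\eqref{eq:pe}. We therefore replace it by a minimum, and set
\begin{equation}
g_c(m,\by)=\max_{\mb\neq m}\,\min\big\{W^n(\by|\bx_m),W^n(\by|\bx_\mb)\big\},
\qquad G(c)=\frac1M\sum_{m,\by}g_c(m,\by).
\label{eq:g}
\end{equation}

\begin{lemma}
\label{lem:two}
Every code satisfies $\Pe(c)\leq G(c)\leq2\Pe(c)$.
\end{lemma}
\begin{IEEEproof}
Appendix~\ref{ap:two}.
\end{IEEEproof}

In the next lemma, the edited positions may vary from one codeword to another.

\begin{lemma}
\label{lem:edit}
Assume~\eqref{eq:conf}. Let $c=(\bx_1,\dots,\bx_M)$ and $\tilde c=(\tx_1,\dots,\tx_M)$ be codes such that $\bx_m$ and $\tx_m$ differ in at most $k$ positions for every $m$. Then
\begin{equation}
\Pe(c)\leq2\,(n|\calY|/w)^{2k}\,\Pe(\tilde c).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Appendix~\ref{ap:edit}.
\end{IEEEproof}

We now write $\Cn$ as a function of independent variables $Z_1,\dots,Z_n$, in such a way that changing one of them changes each codeword in at most three positions.

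For the i.i.d.\ ensemble, let $Z_i$ be the list of the $i$th symbols of all codewords.

For the constant-composition ensemble, use the Fisher--Yates shuffle \cite[Sec.~3.4.2]{Knuth}. Take independent variables $U_{m,i}$, with $U_{m,i}$ uniform on $\{i,\dots,n\}$. To form $\bX_m$, start from a fixed word of type $Q_n$ and, for $i=1,\dots,n$ in turn, swap the entries in positions $i$ and $U_{m,i}$. Every permutation arises from exactly one sequence of swaps, so the codewords are independent and uniform over the type class. Let $Z_i=(U_{1,i},\dots,U_{M,i})$. If $U_{m,i}$ is changed from $u$ to $u'$, the two words obtained after step $i$ agree outside the positions $i,u,u'$. The later swaps are the same for both words and preserve their Hamming distance.

Apply Lemma~\ref{lem:edit} with $k=3$, in both directions. In either ensemble, changing one $Z_i$ changes $\ECn$ by at most $L_n/n$. Lemma~\ref{lem:mcd} with $b=L_n/n$ gives~\eqref{eq:tail}. Since $L_n=O(\log n)$, we have $\ECn-\EE[\ECn]\pto0$, which by~\eqref{eq:trc} is~\eqref{eq:conv}.\hfill\IEEEQED

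\subsection{Proof of Theorem~\ref{thm:limit}}
\label{sub:p2}

From Theorem~\ref{thm:main} we use only~\eqref{eq:tail}, which does not depend on the existence of the limit.

We may assume that $Q(x)>0$ for all $x$. Letters with $Q(x)=0$ never occur in the i.i.d.\ ensemble, and they occur $O(1)$ times per codeword in the other. Replacing them by a fixed letter of positive probability gives another constant-composition ensemble, and changes $\ECn$ by $O((\log n)/n)$ by Lemma~\ref{lem:edit}.

Let $\calP_n$ be the set of $n$-types on $\calS$, restricted by $P_X=P_{X'}=Q_n$ in the constant-composition case. Its size is polynomial in $n$. We write $a\approx b$ if $n^{-K}\leq a/b\leq n^K$ for all large $n$, with $K$ independent of $n$ and of $P\in\calP_n$. For $P\in\calP_n$, let $p$, $p'$ and $q$ be the probabilities that $\bX_1$ has type $P_X$, that $\bX_1$ has type $P_{X'}$, and that $(\bX_1,\bX_2)$ has type $P_{XX'}$. Then
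\begin{equation}
p\approx e^{-nD(P_X\|Q)},\qquad p'\approx e^{-nD(P_{X'}\|Q)},\qquad q\approx e^{-nD(P_{XX'}\|Q\times Q)}.
\label{eq:types}
\end{equation}
For i.i.d.\ words these are the standard estimates of \cite[Ch.~2]{CK}. They carry over to constant-composition words, which are i.i.d.\ words conditioned on an event of probability $\approx e^{-nD(Q_n\|Q)}\approx1$.

Following~\cite{CK81,Nazari}, let $N_P$ count the pairs $(m,\by)$ such that $(\bX_m,\bX_\mb,\by)$ has type $P$ for some $\mb\neq m$. For such a triple, the minimum in~\eqref{eq:g} equals $e^{-n\ell(P)}$, and it vanishes for triples whose type is not supported on $\calS$. Lemma~\ref{lem:two} therefore gives
\begin{equation}
\frac1{2M}\max_{P\in\calP_n}N_Pe^{-n\ell(P)}\leq\Pe(\Cn)\leq\frac1M\sum_{P\in\calP_n}N_Pe^{-n\ell(P)}.
\label{eq:sandwich}
\end{equation}

\begin{lemma}
\label{lem:mom}
For $P\in\calP_n$, put $\theta_P=\min\{Mp,Mp',M^2q\}$. Then
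\begin{align}
\PP[N_P>0]&\leq\theta_P,\label{eq:m0}\\
\tfrac1M\EE[N_P]\,e^{-n\ell(P)}&\approx e^{-nJ(P,R_n)},\label{eq:m1}\\
\PP\big[N_P\geq\tfrac12\EE[N_P]\big]&\geq\frac1{16(1+8/\theta_P)}.\label{eq:m2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Appendix~\ref{ap:mom}.
\end{IEEEproof}

The functions $r$ and $J$ are continuous, and $r$ is convex. Let $P^0$ be the law of $(X,X',\phi(X,X'))$ when $(X,X')$ has law $Q\times Q$. Then $P^0\in\calP$ and $r(P^0)=0$, so the minimum in~\eqref{eq:formula} is over a nonempty compact set. Let $P^*$ attain it, and fix $\eps>0$.

\subsubsection{Lower bound on the mean}
There is $\delta\in(0,\eps)$ such that, for large $n$, every $P\in\calP_n$ with $r(P)\leq R+\delta$ has $J(P,R)\geq E^*-\eps$. Otherwise a limit point of offending types, as $\delta\to0$ and $n\to\infty$, would contradict~\eqref{eq:formula}.

By~\eqref{eq:types} and~\eqref{eq:m0}, $\PP[N_P>0]$ is exponentially small, uniformly over the types with $r(P)>R+\delta$. For every other type, $N_P\leq e^{n\delta}\EE[N_P]$ except with probability at most $e^{-n\delta}$, by Markov's inequality. A union bound over $\calP_n$, together with~\eqref{eq:sandwich} and~\eqref{eq:m1}, shows that $\ECn\geq E^*-3\eps$ with probability tending to one. Since $\ECn\geq0$, it follows that $\liminf_n\EE[\ECn]\geq E^*-3\eps$.

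\subsubsection{Upper bound on the mean}
Let $P=(1-\lambda)P^*+\lambda P^0$, with $\lambda\in(0,1)$ so small that $J(P,R)\leq E^*+\eps$. By convexity, $r(P)\leq(1-\lambda)R$. Hence $M\geq e^{nr(P)}$ for large $n$, including when $R=0$.

There are types $P_n\in\calP_n$ within $O(1/n)$ of $P$. In the i.i.d.\ case, round $P$ to a type on $\calS$. In the constant-composition case, take a triple $(\bx,\bx',\by)$ of this rounded type, edit $O(1)$ symbols of $\bx$ and $\bx'$ so that both have type $Q_n$, and reset $y_i=\phi(x_i,x_i')$ at the edited positions.

The function $t\log t$ varies by $O((\log n)/n)$ on subintervals of $[0,1]$ of length $O(1/n)$. Thus $nr(P_n)\leq nr(P)+O(\log n)$, and~\eqref{eq:types} gives $\theta_{P_n}\geq n^{-O(1)}$. By~\eqref{eq:sandwich}, \eqref{eq:m1} and~\eqref{eq:m2}, for large $n$,
\begin{equation}
\PP[\ECn\leq E^*+2\eps]\geq n^{-O(1)}.
\end{equation}
The right-hand side of~\eqref{eq:tail} decays faster than any power of $n$, so $\EE[\ECn]\leq E^*+3\eps$ for large $n$. As $\eps$ is arbitrary, the two bounds give $\EE[\ECn]\to E^*$.\hfill\IEEEQED

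\appendix[Proofs of Lemmas]

\subsection{Proof of Lemma~\ref{lem:two}}
\label{ap:two}

Fix $\by$ and put $a_m=W^n(\by|\bx_m)$. Say that $m$ is in error if $a_\mb\geq a_m$ for some $\mb\neq m$, and let $S$ be the sum of $a_m$ over the messages in error. For these messages, $g_c(m,\by)=a_m$. At most one message is not in error, namely a unique maximizer of $a_m$. For that message, $g_c(m,\by)$ is the likelihood of another message, which is in error, so $g_c(m,\by)\leq S$. Therefore $S\leq\sum_mg_c(m,\by)\leq2S$. Sum over $\by$ and divide by $M$.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:edit}}
\label{ap:edit}

Fix $m$. For each $\by$, choose an index $\mb$ attaining the maximum in~\eqref{eq:g}. Let $I$ be the set of positions where $\bx_m$ differs from $\tx_m$ or $\bx_\mb$ differs from $\tx_\mb$, so that $|I|\leq2k$. Define $\ty$ by
\begin{equation}
\tilde y_i=\phi(\tilde x_{m,i},\tilde x_{\mb,i})\quad\text{for }i\in I,\qquad
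\tilde y_i=y_i\quad\text{for }i\notin I.
\end{equation}
By~\eqref{eq:conf}, for both $j=m$ and $j=\mb$,
\begin{equation}
W^n(\ty|\tx_j)\geq w^{|I|}\prod_{i\notin I}W(y_i|x_{j,i})\geq w^{2k}\,W^n(\by|\bx_j).
\end{equation}
Hence $g_c(m,\by)\leq w^{-2k}g_{\tilde c}(m,\ty)$. Each $\by$ can be recovered from its image $\ty$ by $2k$ operations, possibly trivial, that each overwrite one symbol. So the map $\by\mapsto\ty$ is at most $(n|\calY|)^{2k}$-to-one. Summing over $\by$ and $m$ gives $G(c)\leq(n|\calY|/w)^{2k}G(\tilde c)$, and Lemma~\ref{lem:two} completes the proof.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:mom}}
\label{ap:mom}

If $N_P>0$, the code contains a word of type $P_X$, a word of type $P_{X'}$, and a pair of type $P_{XX'}$. The union bound gives~\eqref{eq:m0}.

Let $A$ count the pairs $(m,\by)$ with $(\bX_m,\by)$ of type $P_{XY}$. Let $B$ count the triples $(m,\mb,\by)$ with $m\neq\mb$ and $(\bX_m,\bX_\mb,\by)$ of type $P$. As in \cite[Sec.~III-B]{Nazari}, $N_P\leq\min\{A,B\}$. Moreover, $A=\alpha V_1$ and $B=\beta V_2$, where $V_1$ counts the codewords of type $P_X$ and $V_2$ counts the ordered pairs of type $P_{XX'}$. The constants $\alpha\approx e^{nH_P(Y|X)}$ and $\beta\approx e^{nH_P(Y|XX')}$ are sizes of conditional type classes \cite[Ch.~2]{CK}. Put
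\begin{equation}
\mu=\min\{\EE[A],\EE[B]\}=\min\{\alpha Mp,\ \beta M(M-1)q\}.
\end{equation}

Given $(\bx,\by)$ of type $P_{XY}$, let $s$ be the probability that $(\bx,\bX_1,\by)$ has type $P$. By permutation invariance, $s$ does not depend on $(\bx,\by)$. Independence of the codewords gives
\begin{equation}
\EE[B]=(M-1)s\,\EE[A],\qquad \EE[N_P]=\big(1-(1-s)^{M-1}\big)\EE[A].
\end{equation}
We now use the familiar tightness of the truncated union bound for independent events~\cite{Shulman}, namely $1-(1-s)^j\geq1-e^{-js}\geq\frac12\min\{1,js\}$. It yields $\mu/2\leq\EE[N_P]\leq\mu$, which with~\eqref{eq:types} proves~\eqref{eq:m1}.

Since $V_1$ is binomial, $\EE[V_1^2]/\EE[V_1]^2\leq1+1/(Mp)$. To bound $\EE[V_2^2]$, consider the probability that two given ordered pairs of codewords both have type $P_{XX'}$. It equals $q^2$ if the pairs share no index, and it is at most $q$ if they share both. If they share exactly one, it is at most $q^2/\min\{p,p'\}$, because given one of its words a pair has type $P_{XX'}$ with probability $0$, $q/p$ or $q/p'$. Each ordered pair shares both indices with two ordered pairs, and exactly one index with $4(M-2)$ ordered pairs. Hence
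\begin{equation}
\frac{\EE[V_2^2]}{\EE[V_2]^2}\leq1+\frac4{M\min\{p,p'\}}+\frac2{M(M-1)q}\leq1+\frac8{\theta_P}.
\end{equation}
It follows that
\begin{equation}
\EE[N_P^2]\leq\min\{\EE[A^2],\EE[B^2]\}\leq(1+8/\theta_P)\mu^2\leq4(1+8/\theta_P)\,\EE[N_P]^2.
\end{equation}
The Paley--Zygmund inequality~\cite{PZ} states that $\PP[N\geq\frac12\EE[N]]\geq\EE[N]^2/(4\EE[N^2])$ for $N\geq0$ with $0<\EE[N^2]<\infty$. Applied to $N_P$, it gives~\eqref{eq:m2}.\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{Shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423, 1948.

\bibitem{Fano}
R.~M. Fano, \emph{Transmission of Information}. New York: Wiley, 1961.

\bibitem{Gallager}
R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, pp.~3--18, 1965.

\bibitem{BF}
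A.~Barg and G.~D. Forney, ``Random codes: Minimum distances and error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~9, pp.~2568--2573, 2002.

\bibitem{Nazari}
A.~Nazari, A.~Anastasopoulos, and S.~S. Pradhan, ``Error exponent for multiple-access channels: Lower bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, pp.~5095--5115, 2014. Numbering as in arXiv:1010.1303.

\bibitem{Merhav}
N.~Merhav, ``Error exponents of typical random codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, pp.~6223--6235, 2018.

\bibitem{Tamir}
R.~Tamir, N.~Merhav, N.~Weinberger, and A.~Guill\'en i F\`abregas, ``Large deviations behavior of the logarithmic error probability of random codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~11, pp.~6635--6659, 2020.

\bibitem{Cocco}
G.~Cocco, A.~Guill\'en i F\`abregas, and J.~Font-Segura, ``Typical error exponents: A dual domain derivation,'' arXiv:2203.15607, 2022.

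\bibitem{RGV}
L.~V. Truong and A.~Guill\'en i F\`abregas, ``Generalized random Gilbert-Varshamov codes: Typical error exponent and concentration properties,'' arXiv:2211.12238, 2022.

\bibitem{TCFG}
L.~V. Truong, G.~Cocco, J.~Font-Segura, and A.~Guill\'en i F\`abregas, ``Concentration properties of random codes,'' arXiv:2203.07853, Mar. 2022.

\bibitem{TCFGj}
L.~V. Truong, G.~Cocco, J.~Font-Segura, and A.~Guill\'en i F\`abregas, ``Concentration properties of random codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~12, pp.~7499--7537, 2023.

\bibitem{McD}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, London Math. Soc. Lecture Note Ser., vol.~141. Cambridge Univ. Press, 1989, pp.~148--188.

\bibitem{Maurey}
B.~Maurey, ``Construction de suites sym\'etriques,'' \emph{C. R. Acad. Sci. Paris S\'er. A}, vol.~288, pp.~679--681, 1979.

\bibitem{RU}
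T.~J. Richardson and R.~L. Urbanke, ``The capacity of low-density parity-check codes under message-passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp.~599--618, 2001.

\bibitem{Knuth}
D.~E. Knuth, \emph{The Art of Computer Programming}, vol.~2, 3rd~ed. Addison-Wesley, 1997.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{CK81}
I.~Csisz\'ar and J.~K\"orner, ``Graph decomposition: A new key to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, pp.~5--12, 1981.

\bibitem{Shulman}
N.~Shulman, ``Communication over an unknown channel via common broadcasting,'' Ph.D. dissertation, Tel Aviv University, 2003.

\bibitem{PZ}
R.~Paley and A.~Zygmund, ``On some series of functions, (3),'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~28, no.~2, pp.~190--205, 1932.

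\end{thebibliography}
\end{document}
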